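# Sharp iteration bounds for the relaxed cutting plane method with convexification: adaptive refinement can be slower than a uniform partition

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we determine the worst-case number of iterations of the relaxed cutting plane method with convexification of Shiu and Wu (Comput. Optim. Appl. 53:91–113, 2012) for nonlinear semi-infinite programming problems whose index set is an interval. If every subproblem yields a stationary point, the method stops after $O(\varepsilon^{-1/2})$ iterations, where $\varepsilon$ is the complementarity tolerance. We then construct, for each size of the initial partition, smooth problems in two variables with a linear objective, a convex feasible set and a unique stationary point. When the subproblems are solved globally, with a constant and nearly minimal convexification parameter, the iterates on these problems never overtake a gradient method with fixed step size. It follows that the order $\varepsilon^{-1/2}$ is sharp. On one such problem, the error in the objective with $m$ subintervals is at least a constant times $1/(m\log^4 m)$. In comparison, a uniform partition gives $O(1/m^2)$, and a graded partition gives an exponentially small error. The lower bounds also hold for bisection and for every other rule that divides just the active subintervals into pieces of comparable length.

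**Keywords** Nonlinear semi-infinite programming · Adaptive convexification · Cutting plane method · Iteration complexity · Lower bound

## 1 Introduction

We consider the nonlinear semi-infinite programming problem

$$\text{(NSIP):}\qquad \min_{x\in X} f(x)\quad\text{subject to}\quad g(x,y)\le 0,\quad y\in Y,$$

where $X\subset\mathbb R^n$ is a box, $Y=[0,1]$, and $f$ and $g$ are twice continuously differentiable. The feasible set is denoted by $\mathcal F$ and the optimal value by $f^*$. We refer to [4] for the theory and applications of such problems.

To verify that a point is feasible, one has to maximize $g(x,\cdot)$ globally. Floudas and Stein [2] avoid this difficulty by dividing $Y$ into subintervals and replacing $g(x,\cdot)$ on each of them by a concave $\alpha$BB overestimator [1]. Only the subintervals that are active at the current iterate are refined. Stein and Steuermann [8] extend this adaptive convexification to general index sets. Shiu and Wu [7] combine it with a cutting plane step, so that a subinterval outside the initial selection enters the subproblem only after it has been found violated. All three papers prove finite termination. In [7], the proof assumes bounded multipliers and further conditions on the iterates.

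Quantitative results are available for methods that replace $Y$ by a finite set. Still [9] estimates the error in terms of the mesh size. Seidel and Küfer [6] show by an example that the classical adaptive discretization may converge only linearly, and they give a quadratically convergent variant. Turan et al. [10] bound the number of iterations by covering arguments, and Oustry and Cerulli [5] prove rates for convex problems. These results concern outer approximations of $\mathcal F$. For adaptive convexification, we know of no sharp bound on the number of iterations.

The purpose of refining only the active subintervals is to use fewer subintervals than a uniform partition would. We show that the opposite can happen. Our results are as follows.

1. If each subproblem yields a stationary point, the method of [7] stops after $O(\varepsilon^{-1/2})$ iterations. The constant is explicit and does not depend on $n$ (Theorem 1).
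2. Suppose in addition that $f$ and $\mathcal F$ are convex, the output is feasible and the multipliers are bounded. Then an error $\eta$ in the objective is reached in $O(1/\eta)$ iterations. If $g$ is also convex in $x$, then $O(\eta^{-1/2})$ iterations suffice (Theorem 2).
3. Our main result is a lower bound (Theorem 3). It concerns globally solved subproblems, a constant convexification parameter, and a family of problems with $n=2$, linear $f$ and convex $\mathcal F$. It shows that the orders $\varepsilon^{-1/2}$ and $1/\eta$ are sharp, even for problems with a nondegenerate solution (Example 1). Up to logarithmic factors, both are attained by a single problem that does not depend on $\varepsilon$ or $\eta$ (Example 2).

On all problems of this family, a uniform partition reaches the error $\eta$ with $O(\eta^{-1/2})$ subintervals, and a suitable partition needs only $O(\log(1/\eta))$.

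The reason for the slow convergence is that the convexified constraint is least restrictive where the partition is already fine. Hence even a global solution of the subproblem stays close to the earlier iterates, and the next refinement takes place there again. Our problems are perturbations of a test problem of Mitsos with the constraint $-(x_1-y)^2-x_2\le0$ (see [10, Example 4]). The upper bound uses a standard packing argument, as in [10], together with the idea behind Glaeser's inequality [3] for nonnegative functions.

The paper is organized as follows. Section 2 recalls the $\alpha$BB method and the algorithm. The family of problems is constructed in Sect. 3. We prove the upper and lower bounds in Sect. 4 and apply them to two examples in Sect. 5.

## 2 Preliminaries

### 2.1 The $\alpha$BB method

For a subinterval $J=[a,b]$ of $Y$, let $|J|$ be its length and $c_J$ its midpoint. A *convexification parameter* on $J$ is a number

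$$\alpha_J>\max\Big(0,\ \max_{X\times J}\frac{\partial^2 g}{\partial y^2}\Big). \tag{1}$$

We set $\psi_J(y)=\frac{\alpha_J}{2}(y-a)(b-y)$ for $y\in\mathbb R$. On $J$, the function $g(x,\cdot)+\psi_J$ is a strictly concave overestimator of $g(x,\cdot)$. A finite collection $E$ of subintervals with disjoint interiors defines the subproblem

$$(\mathrm{NSIP}(E)):\qquad \min_{x\in X}f(x)\quad\text{subject to}\quad g(x,y)+\psi_J(y)\le0,\quad y\in J,\ J\in E .$$

Let $x$ be feasible for this subproblem, and let $y_J$ maximize $g(x,\cdot)+\psi_J$ on $J$. If the maximum is zero, then $J$ is an *active interval* and $y_J$ is its *active point*. The point $x$ is *stationary* if there are multipliers $\lambda_J\ge0$, which vanish unless $J$ is active, such that

$$\Big(\nabla f(x)+\sum_{J\in E}\lambda_J\nabla_xg(x,y_J)\Big)^{\!\top}(x'-x)\ge0\qquad\text{for all }x'\in X. \tag{2}$$

In the interior of $X$ this is the usual KKT equation. Following [2, 7], we say that *$\varepsilon$-complementarity* holds if

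$$g(x,y_J)\ge-\varepsilon\qquad\text{whenever }\lambda_J>0. \tag{3}$$

### 2.2 The relaxed cutting plane method with convexification

We state the method with a choice of two refinement rules.

**Algorithm 1**

*Step 0.* Let $h=1/N$ and $Y_j=[(j-1)h,jh]$ for $j=1,\dots,N$. Choose convexification parameters on these initial intervals, and let $\bar\alpha$ be the largest one. Choose $\varepsilon,\gamma>0$, and put $\varepsilon_\cup=2\varepsilon\min\{1,1/\bar\alpha\}$. Select $m_1\ge1$ of the initial intervals to form $E^1$. Set $\nu=1$.

*Step 1.* Compute a stationary point $x^\nu$ of $(\mathrm{NSIP}(E^\nu))$ and its multipliers.

*Step 2.* An initial interval $Y_j$ that has not been selected is *violated* if the maximum of $g(x^\nu,\cdot)+\psi_{Y_j}$ on $Y_j$ exceeds $\gamma$. If no interval is violated and (3) holds, stop.

*Step 3.* Refine the active intervals by Rule A or by Rule B below. Give each piece a convexification parameter not larger than that of its parent. If there are violated intervals, select a most violated one and add it. Call the new collection $E^{\nu+1}$, increase $\nu$ by one, and go to Step 1.

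**Rule A** An active interval $J=[a,b]$ is divided at its active point $y_J$ if $\min\{y_J-a,\,b-y_J\}>\varepsilon_\cup|J|$.

**Rule B** A number $\theta\in(0,1/2]$ is fixed. Every active interval $J$ is divided into two or more pieces, each of length at least $\theta|J|$.

**Remark 1**

(i) With Rule A, this is Algorithm 3 of [7]. The case $m_1=N$ is called Algorithm 3.a there.

(ii) Rule B includes bisection. Its cut points may be chosen in any way, even with knowledge of the solution of (NSIP).

(iii) We assume throughout that Step 1 can be carried out exactly, and we count how often it is executed. In [7] this step is performed by an inner cutting plane method, which is stated as returning an optimal solution of the subproblem. Our upper bounds allow any stationary point. Our lower bounds are for global solutions.

## 3 A family of problems with two variables

Fix $N$ and the refinement rule. For Rule A, put $\theta=1/2$. We use the constants

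$$\kappa=\frac2\theta,\qquad R=7\kappa,\qquad \mu=R^2-1,\qquad \beta=\frac{\mu}{R^2},\qquad K=\frac{1024\mu^3}{\theta^2},$$

$$H=2\mu K,\qquad \sigma_0=\frac1{2000K^2},\qquad w_0=\frac{h}{32K}.$$

Note that $\mu\ge783$ and $1/2\le\beta<1$. Let $T=[-h,h/2]$, $t^*=h/4$ and $t_+=\max\{t,0\}$. The problems are indexed by a function $\varphi$ with the following properties.

**Assumption 1** The function $\varphi\in C^\infty(T)$ satisfies $\varphi(t^*)=0$, $\varphi(t)>0$ for $t\ne t^*$, and $0\le\varphi''\le\sigma_0$.

In particular, $\varphi\le\frac{25}{32}\sigma_0h^2\le w_0^2/2$ on $T$.

Let $\tau=w_0^2/(8\mu h)<h/16$. Fix $\chi\in C^\infty(\mathbb R)$ such that $\chi=0$ on $[\tau,\infty)$, $\chi''=2\mu$ on $(-\infty,0]$, and $0\le\chi''\le2\mu$ everywhere. Define

$$F=\varphi+\chi,\qquad G(t)=F(t)-\mu(t_+-t)^2 .$$

The function $G-\varphi$ is convex and $C^1$, vanishes for $t\ge\tau$, and has slope in $[-2\mu\tau,0]$. Its values on $T$ therefore lie in $[0,4\mu\tau h]=[0,w_0^2/2]$. Thus $G$ is convex and $C^1$, and

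$$0\le G\le w_0^2\ \text{ on }T,\qquad G'<0\ \text{ on }[-h,t^*),\qquad G=\varphi\ \text{ on }[h/16,h/2]. \tag{4}$$

Finally, fix a nondecreasing $\zeta\in C^\infty(\mathbb R)$ with $\zeta=0$ on $(-\infty,\mu+3]$ and $\zeta(\mu+4)=\mu+0.99$. With $x=(t,z)$ and $X=T\times[-1,\mu+4]$, we consider

$$(\mathrm P_\varphi):\qquad \min_{(t,z)\in X}z\quad\text{subject to}\quad g(t,z,y):=F(t)-z-\mu(y-t)^2+\zeta(z)y^2\le0,\quad y\in Y.$$

The data are $C^\infty$. We have $-2\mu\le\partial^2g/\partial y^2\le1.98$, and the upper value is attained for every $y$. Hence (1) reads $\alpha_J>1.98$ on every subinterval. The only purpose of $\zeta$ is to rule out smaller parameters. We use the constant parameter $\alpha_J=2$, so that $\psi_J(y)=(y-a)(b-y)$ and $\varepsilon_\cup=\varepsilon$. A constant parameter is also used in the experiments of [7].

Put $D_t(y)=(y-t)^2-(t_+-t)^2$. Then, for $y\in Y$,

$$g(t,z,y)=G(t)-z-\mu D_t(y)+\zeta(z)y^2,\qquad D_t(y)\ge(y-t_+)^2,\qquad D_t(t_+)=0. \tag{5}$$

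For $z\ge\mu+3$, it follows that $g+\psi_J<0$ on every $J$. For smaller $z$ the term with $\zeta$ vanishes. Consequently

$$\mathcal F=\{(t,z)\in X\mid z\ge G(t)\}$$

is convex. The only stationary point of $(\mathrm P_\varphi)$ is its solution $x^*=(t^*,0)$, and $f^*=0$. Moreover, $g(x^*,y)=-\mu(y-t^*)^2$. So there is exactly one active index at $x^*$, and it is a nondegenerate interior maximizer.

We run the algorithm on $(\mathrm P_\varphi)$ in the following setting.

**Assumption 2** We have $\alpha_J=2$ for all $J$, $Y_1\in E^1$ and $\varepsilon\le1/(4R^2)$. Every $x^\nu$ is a global solution of $(\mathrm{NSIP}(E^\nu))$.

Ties between global solutions may be broken arbitrarily. In Lemmas 1, 2 and 4 we ignore the stopping test, so that the run is infinite. The actual run is an initial part of such a run.

Write $x^\nu=(t_\nu,v_\nu)$. Let $\mathcal P^\nu$ be the partition of $Y_1$ formed by the intervals of $E^\nu$ that lie in $Y_1$. Define

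$$\Phi_\nu(t)=G(t)+\max\{\psi_J(y)-\mu D_t(y)\mid y\in J,\ J\in\mathcal P^\nu\}.$$

For $J=[a,b]$, completing the square gives

$$Q_J(t):=\max_{y\in\mathbb R}\{\psi_J(y)-\mu(y-t)^2\}=\frac{|J|^2}{4}-\beta(t-c_J)^2=\frac1{R^2}\Big(\frac{|J|^2}4+\mu(t-a)(b-t)\Big). \tag{6}$$

If $Q_J(t)>0$, the maximum is attained in the interior of $J$. Since $\psi_{J'}\le\psi_J$ on $J'$ when $J'\subset J$, we obtain

$$Q_{J'}\le\max\{Q_J,0\}\qquad\text{for }J'\subset J. \tag{7}$$

Let $P_\nu=\max_{J\in\mathcal P^\nu}Q_J$. The first lemma reduces the subproblems to one variable.

**Lemma 1** *Under Assumptions 1 and 2, the following statements hold.*

(a) *The point $t_\nu$ minimizes $\Phi_\nu$ on $T$, and $v_\nu=\Phi_\nu(t_\nu)\ge G(t_\nu)$. No interval outside $Y_1$ is active or violated.*

(b) *We have $\Phi_{\nu+1}\le\Phi_\nu$, $v_{\nu+1}\le v_\nu\le w_0^2$ and $t_\nu>-h$.*

(c) *The active point $y$ of an active interval $I$ satisfies $\psi_I(y)=-g(x^\nu,y)\ge\mu D_{t_\nu}(y)$.*

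(d) *We have $\Phi_\nu=G+P_\nu$ on $[0,h/2]$. If $t_\nu\ge0$, then $P_\nu(t_\nu)>0$, and $I\in\mathcal P^\nu$ is active exactly when $Q_I(t_\nu)=P_\nu(t_\nu)$.*

*Proof* The choice $y=t_+$ shows that $\Phi_\nu\ge G$, and clearly $\Phi_\nu\le G+1/4$. By (5), the constraints belonging to $\mathcal P^\nu$ are equivalent to $z\ge\Phi_\nu(t)$. If $y\ge h$ and $|J|\le h$, then $\mu D_t(y)\ge\mu h^2/4>\psi_J(y)$. Hence the constraints outside $Y_1$ hold strictly whenever $z\ge G(t)$. This proves (a), and (c) follows from (a) and (5).

Refinement does not increase $\psi_J$, so $\Phi_{\nu+1}\le\Phi_\nu$. For $t\le-h/2$ and $y\in J\subset Y_1$, we have $\psi_J(y)\le hy\le\mu D_t(y)$. Thus $\Phi_\nu=G$ on $[-h,-h/2]$, and (b) follows from (4).

For $t\in[0,h/2]$, we have $D_t(y)=(y-t)^2$. By (6), an interval containing $t$ has $Q_J(t)>0$. Every positive value $Q_J(t)$ is attained in $J$, which gives (d). □

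The subproblem has finitely many $C^1$ constraints $\max_{y\in J}(g+\psi_J)\le0$, and each has derivative $-1$ with respect to $z$ at $x^\nu$. The Mangasarian–Fromovitz condition therefore holds. So $x^\nu$ is stationary, as Step 1 requires.

The next lemma contains all that we need about the cut points. Short intervals are not created far ahead of the iterate, and the pieces of an active interval are no longer close to being active there.

**Lemma 2** *Let Assumptions 1 and 2 hold, and put $t=t_\nu$.*

(a) *Every interval $J$ created in iteration $\nu$ satisfies $\max J\le t_++\kappa|J|$.*

(b) *If $t\ge0$, then every active interval is divided, and each of its pieces $J$ satisfies $Q_J(t)\le(1-\theta)P_\nu(t)$.*

*Proof* Let $I=[a,b]$ be an active interval with active point $y$. If $t\ge0$, put $p=P_\nu(t)=Q_I(t)$.

*Rule B.* Let $J=[a',b']$ be a piece of $I$. Lemma 1(c) and (5) give $\mu(y-t_+)^2\le|I|^2/4$. Hence

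$$\max J\le y+|I|\le t_++2|I|\le t_++\kappa|J|.$$

For (b), note that $b-b'\ge\theta|I|$ or $a'-a\ge\theta|I|$. In the first case, $b'-y'\le(1-\theta)(b-y')$ for all $y'\in J$, and the second case is symmetric. Thus $\psi_J\le(1-\theta)\psi_I$ on $J$. If $Q_J(t)>0$, it is attained at some $y'\in J$, and

$$Q_J(t)\le(1-\theta)\big(\psi_I(y')-\mu(y'-t)^2\big)\le(1-\theta)p .$$

*Rule A.* The point $y$ lies in the interior of $I$ if $I$ is divided, and also if $t\ge0$. Put $d=y-t$, $\ell=y-a$ and $\ell'=b-y$. The first order condition for $y$ reads $\ell'=\ell+2\mu d$.

Let $e=y-t_+$. Both pieces satisfy $\max J\le y+|J|$, so (a) is clear if $e\le0$. If $e>0$, then $d\ge e$, and Lemma 1(c) gives

$$\ell(\ell+2\mu d)\ge\mu D_t(y)=\mu e(2d-e)\ge\mu ed.$$

This forces $\ell\ge e/3$. Since $\ell'>\ell$, both pieces have length at least $e/3$. Hence $\max J\le t_++4|J|$, which is (a).

Now let $t\ge0$. Then $\ell\ell'=p+\mu d^2$, and therefore

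$$|I|^2=4\mu^2d^2+4\ell\ell'\le4R^2\ell\ell'<4R^2\min\{\ell,\ell'\}\,|I| .$$

As $\varepsilon_\cup\le1/(4R^2)$, the interval $I$ is divided. For $J=[a,y]$, formula (6) and $p=\ell^2+2\mu\ell d-\mu d^2$ give

$$R^2Q_J(t)=\frac{\ell^2}{4}+\mu(\ell-d)d=\frac p2-\frac{\ell^2}4-\frac{\mu d^2}2\le\frac p2 .$$

This holds for either sign of $d$, so the piece $[y,b]$ is covered by reflection. □

## 4 Convergence properties of the algorithm

### 4.1 Upper bounds

In this subsection, (NSIP) is arbitrary and Assumptions 1 and 2 are not used. Choose $M\ge0$ with $\partial^2g/\partial y^2\ge-M$ on $X\times Y$, and put

$$\omega=\sqrt{\frac{\varepsilon}{2M+\bar\alpha}},\qquad u_0=\frac{2\varepsilon N}{\bar\alpha}.$$

Let $\operatorname{dist}(y)$ be the distance from $y$ to the set $\{0,h,2h,\dots,1\}$. The test in Rule A permits very uneven divisions. The following lemma limits them.

**Lemma 3** *Suppose that Rule A is used and that (3) fails for $J$ in iteration $\nu$. Let $u$ be the distance from $y=y_J$ to the nearer endpoint of $J$. Then $J$ is divided at $y$, and*

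$$u>u_0,\qquad u\ge\min\{\omega,\ \operatorname{dist}(y)/2\}.$$

*Proof* Let $J=[a,b]$. By symmetry, we may assume $u=y-a\le u':=b-y$. Since $J$ is active,

$$-g(x^\nu,y)=\tfrac12\alpha_Juu'>\varepsilon .$$

As $u'\le h$, we get $u>u_0\ge\varepsilon_\cup|J|$. So $J$ is divided.

Suppose that $2u\le\operatorname{dist}(y)$. Then $y-2u$ lies in the initial interval containing $J$. All pieces of that interval belong to $E^\nu$, so $g(x^\nu,y-2u)\le0$. The first order condition for $y$ gives $\frac{\partial g}{\partial y}(x^\nu,y)=-\frac{\alpha_J}2(u'-u)$. By Taylor's theorem,

$$0\ge-\tfrac12\alpha_Juu'+\alpha_Ju(u'-u)-2Mu^2>\varepsilon-(2M+\bar\alpha)u^2 .$$

Hence $u>\omega$. □

**Theorem 1** *Suppose that Step 1 always yields a stationary point. With Rule A, Algorithm 1 stops after at most*

$$N-m_1+1+5\sqrt{\frac{2M+\bar\alpha}{\varepsilon}}$$

*iterations. With Rule B, the same holds with the last term replaced by $\theta^{-1}\sqrt{\bar\alpha/(8\varepsilon)}$.*

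*Proof* At most $N-m_1$ iterations add a violated interval. It remains to count the iterations in which (3) fails.

For Rule A, choose one point $y$ as in Lemma 3 in each such iteration. The points chosen earlier are endpoints of current intervals. Hence they have distance at least $\min\{\omega,\operatorname{dist}(y)/2\}$ from $y$. The chosen points with $\operatorname{dist}(y)\ge2\omega$ are therefore at least $\omega$ apart. They lie in $[2\omega,1-2\omega]$, so there are at most $1/\omega$ of them.

For an integer $i\ge0$, consider the chosen points with $2^{-i}\omega\le\operatorname{dist}(y)<2^{1-i}\omega$. They are at least $2^{-i-1}\omega$ apart and lie in $2N$ half-open intervals of length $2^{-i}\omega$. So there are at most $4N$ of them. Since $\operatorname{dist}(y)\ge u>u_0$, such points exist only if $i+1\le2^i<2\omega/u_0$. Their total number is at most

$$\frac{8N\omega}{u_0}=\frac{4\omega\bar\alpha}{\varepsilon}\le\frac4\omega .$$

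For Rule B, an interval for which (3) fails is longer than $\sqrt{8\varepsilon/\bar\alpha}$. Any of its cut points has distance greater than $\theta\sqrt{8\varepsilon/\bar\alpha}$ from $0$, from $1$ and from all cut points of earlier iterations. The bound follows. □

Theorem 1 needs none of the additional hypotheses of [7, Theorem 2]. We next estimate the error at termination.

**Theorem 2** *Let $f$ and $\mathcal F$ be convex, and let $\nabla^2_{xx}g\succeq-\Lambda I$ on $X\times Y$, where $\Lambda\ge0$. Suppose that $\varepsilon\le1$ and that Algorithm 1 stops at a point $x\in\mathcal F$ (feasibility is automatic if $m_1=N$). Put $B=\sum_J\lambda_J$. Then*

$$f(x)-f^*\le B\big(1+\tfrac12\Lambda\operatorname{diam}(X)^2\big)\sqrt\varepsilon .$$

*If $\Lambda=0$, then $f(x)-f^*\le B\varepsilon$.*

*Proof* Let $x^*$ be a solution and let $r\in(0,1]$. The point $x+r(x^*-x)$ is feasible. If $\lambda_J>0$, then (3) and Taylor's theorem give

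$$0\ge-\varepsilon+r\,\nabla_xg(x,y_J)^\top(x^*-x)-\tfrac12\Lambda r^2\operatorname{diam}(X)^2 .$$

By convexity of $f$ and by (2),

$$f(x)-f^*\le\sum_J\lambda_J\nabla_xg(x,y_J)^\top(x^*-x)\le B\Big(\frac\varepsilon r+\frac12\Lambda r\operatorname{diam}(X)^2\Big).$$

Take $r=\sqrt\varepsilon$ in general, and $r=1$ if $\Lambda=0$. □

Suppose that $B$ stays bounded as $\varepsilon\to0$. Then Theorems 1 and 2 show that an error $\eta$ is reached in $O(1/\eta)$ iterations, and in $O(\eta^{-1/2})$ iterations if $g$ is convex in $x$.

### 4.2 The lower bound

We return to $(\mathrm P_\varphi)$. We say that $S(i,\rho,w)$ holds if

$$t_\nu\le\rho\quad\text{for all }\nu<i,\qquad\text{and}\qquad v_i\le G(\rho)+w^2 .$$

Put $q=1-\mu/K$. The next lemma is the main step. It says that if $w$ is large compared with the slope of $G$, then the iterates cannot advance by more than a fixed multiple of $w$ before $w$ is reduced by the factor $q$.

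**Lemma 4** *Let Assumptions 1 and 2 hold. Suppose that $S(i,\rho,w)$ holds with*

$$\rho\ge0,\qquad w>0,\qquad \rho':=\rho+2\mu w\le t^*,\qquad s:=|G'(\rho)|\le w/K .$$

*Then either $t_\nu\le\rho'$ for all $\nu$, or $S(i',\rho',qw)$ holds for some $i'>i$.*

*Proof* Put $\Delta=\mu w/2$ and $\delta=\theta w/(8\mu)$. Then $\rho'=\rho+4\Delta$, and the choice of $K$ gives

$$s\delta\le4s\Delta\le\frac{\delta^2}8=\frac{2\mu}{K}w^2,\qquad s\le\frac w4 . \tag{8}$$

If $\nu\ge i$ and $t_\nu>\rho$, then Lemma 1 and the convexity of $G$ yield

$$P_\nu(t_\nu)=v_\nu-G(t_\nu)\le w^2+s(t_\nu-\rho). \tag{9}$$

If no $t_\nu$ exceeds $\rho+2\Delta$, the first alternative holds. Otherwise, let $j\ge i$ be the first index with $t_j>\rho+2\Delta$. We show in four steps that $S(j+1,\rho',qw)$ holds.

*Step 1: the iterates advance in short steps.* Call an index $\nu\le j$ a *record* if

$$t_\nu>r_\nu:=\max\{\rho,t_1,\dots,t_{\nu-1}\}.$$

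The index $j$ is a record. Every record satisfies $\nu\ge i$ and $r_\nu\le\rho+2\Delta$.

Let $\nu$ be a record, and let $J\in\mathcal P^\nu$ contain $t_\nu$. By (6) and Lemma 1,

$$|J|\le2R\sqrt{P_\nu(t_\nu)}\le2Rw_0<h .$$

Hence $J$ was created in an earlier iteration, and Lemma 2(a) gives $e:=t_\nu-r_\nu\le\kappa|J|$. Since $2\kappa R=2(\mu+1)/7\le\mu/3$, we obtain from (9) that

$$e^2\le\frac{\mu^2}9\big(w^2+s(e+2\Delta)\big).$$

By (8), $w^2+3s\Delta\le2w^2$. If $e\ge\Delta$, the right-hand side is therefore at most $\frac{\mu^2}{9}\cdot2w^2(e/\Delta)^2=\frac89e^2$, which is impossible. Thus $e<\Delta$.

Let $u_1<\dots<u_l=t:=t_j$ be the values of $t_\nu$ at the records. By what we have shown, by (9), and because $P_\nu$ does not increase with $\nu$,

$$\rho<u_1<\rho+\Delta,\qquad u_{k+1}-u_k<\Delta,\qquad \rho+2\Delta<t<\rho+3\Delta,\qquad P_j(u_k)\le2w^2 . \tag{10}$$

In particular, $t_\nu\le\rho'$ for all $\nu\le j$. It now suffices to prove

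$$v_{j+1}\le G(\rho)+w^2-\delta^2/4 . \tag{11}$$

Indeed, $G(\rho)\le G(\rho')+4s\Delta$. So (8) and (11) give

$$v_{j+1}\le G(\rho')+(1-2\mu/K)w^2\le G(\rho')+q^2w^2.$$

Put $p=P_j(t)$. If $p\le w^2/2$, then $v_{j+1}\le G(t)+p\le G(\rho)+w^2/2$, and (11) holds. We therefore assume $p>w^2/2$.

*Step 2: the intervals that have been passed are short.* Call $J\in\mathcal P^j$ a *left* interval if $c_J<u_1$, a *middle* interval if $u_1\le c_J\le t$, and a *right* interval if $c_J>t$.

For a left interval and $t'\in\{t-\delta,t\}$, we have $t'-u_1\ge\Delta/2$. Hence (6) and (10) give

$$Q_J(t')\le Q_J(u_1)-\beta(t'-u_1)^2\le2w^2-\Delta^2/8<0 . \tag{12}$$

The midpoint of a middle interval is within $\Delta/2$ of some $u_k$. Thus $|J|^2/4\le Q_J(u_k)+\Delta^2/4\le\Delta^2$, that is,

$$|J|\le2\Delta=\mu w . \tag{13}$$

*Step 3: a middle interval $J$ that is not active satisfies $Q_J(t)\le p/2$.* The point $t\in(0,h/2)$ minimizes $G+P_j$. So the left derivative of this function at $t$ is nonpositive:

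$$G'(t)+\min_{I\text{ active}}2\beta(c_I-t)\le0 .$$

Since $|G'(t)|\le s$ and $2\beta\ge1$, some active interval $I$ has $c_I\le t+s$.

Suppose that $J$ is a middle interval that is not active and has $Q_J(t)>p/2$. Then $J\ne I$. Both intervals are longer than $w$ by (6), and both midpoints are at most $t+s$. Let $J_0$ be the one that lies to the left of the other. Then

$$\max J_0\le t+s-w/2\le t-w/4.$$

As $Q_{J_0}(t)>0$, inequality (12) shows that $J_0$ is a middle interval. But the last expression in (6), together with (13), gives

$$R^2Q_{J_0}(t)\le\frac{|J_0|^2}4-\mu|J_0|\frac w4\le0 .$$

This is a contradiction.

*Step 4: the refinement produces a better point.* We claim that

$$P_{j+1}(t-\delta)\le p-\delta^2/2 . \tag{14}$$

The right-hand side is positive. Let $J'\in\mathcal P^{j+1}$, and let $J\in\mathcal P^j$ contain $J'$. We bound $Q_{J'}(t-\delta)$ in each of the three cases.

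If $J$ is a left interval, we use (7) and (12). If $J$ is a right interval, then $Q_J(t-\delta)\le Q_J(t)-\beta\delta^2\le p-\delta^2/2$, and we use (7).

Let $J$ be a middle interval. Then

$$Q_{J'}(t)\le(1-\theta)p\le p-\theta w^2/2 .$$

This follows from Lemma 2(b) if $J$ is active, and from Step 3 otherwise, since then $J'=J$. Moreover, $t-c_{J'}\le4\Delta$ by (10) and (13). Since $8\delta\Delta=\theta w^2/2$, we get

$$Q_{J'}(t-\delta)=Q_{J'}(t)+2\beta\delta(t-c_{J'})-\beta\delta^2\le p-\delta^2/2 .$$

This proves (14). Finally, by (8),

$$v_{j+1}\le\Phi_{j+1}(t-\delta)\le G(t)+s\delta+p-\delta^2/2\le v_j-\delta^2/4 .$$

Since $v_j\le v_i\le G(\rho)+w^2$, inequality (11) follows. □

We can now compare the algorithm with the gradient method

$$\xi_0=h/8,\qquad \xi_{k+1}=\xi_k-H\varphi'(\xi_k). \tag{15}$$

Its step size $H$ depends only on $\theta$.

**Theorem 3** *Apply Algorithm 1 with Rule A or Rule B to $(\mathrm P_\varphi)$, and let Assumptions 1 and 2 hold. Then every iterate is feasible and satisfies*

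$$t_\nu\le\xi_\nu<t^*,\qquad f(x^\nu)-f^*\ge\varphi(\xi_\nu).$$

*If the algorithm stops in iteration $\nu$, then $|\varphi'(\xi_\nu)|\le2\sqrt{\mu\varepsilon}$.*

*Proof* On $[h/16,t^*]$, put $s(t)=-\varphi'(t)=-G'(t)$ and $\Gamma(t)=t+Hs(t)$. We have $H\sigma_0\le1-q<1$. Hence $\Gamma$ is strictly increasing and fixes $t^*$. It maps $[h/16,t^*)$ into itself, and

$$s(\Gamma(t))\ge(1-H\sigma_0)s(t)\ge q\,s(t). \tag{16}$$

Starting from $\rho_0=h/16$ and $w_0$, define

$$\rho_{k+1}=\rho_k+2\mu w_k,\qquad w_{k+1}=\max\{qw_k,\ Ks(\rho_{k+1})\}.$$

Note that $Ks(\rho_0)\le K\sigma_0h<w_0$. Let $k_0$ be the first index with $w_k=Ks(\rho_k)$. For $k<k_0$ we have $w_k=q^kw_0$. Therefore

$$\rho_k\le\rho_0+\frac{2\mu w_0}{1-q}=\frac h8\qquad\text{for }k\le k_0 .$$

Since $s(h/8)>0$, the index $k_0$ is finite. By (16) and induction, $w_k=Ks(\rho_k)$ and $\rho_{k+1}=\Gamma(\rho_k)$ for all $k\ge k_0$. The sequence $(\xi_k)$ is increasing and $\Gamma$ is monotone, so $\rho_k\le\xi_k<t^*$ for all $k$.

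By Lemma 1(b), $S(1,\rho_0,w_0)$ holds. Lemma 4 and induction give the following for every $k$: either $t_\nu\le\rho_k$ for all $\nu$, or $S(i,\rho_k,w_k)$ holds for some $i\ge k+1$. In both cases, $t_k\le\rho_k\le\xi_k$ for $k\ge1$. By Lemma 1(a) and (4), the point $x^\nu$ is feasible and

$$v_\nu\ge G(t_\nu)\ge G(\xi_\nu)=\varphi(\xi_\nu).$$

Suppose that the algorithm stops in iteration $\nu$. Since $-h<t_\nu<t^*$ and $0\le v_\nu\le w_0^2$, the point $x^\nu$ is in the interior of $X$. So (2) reads

$$\sum_J\lambda_J=1,\qquad G'(t_\nu)+2\mu\sum_J\lambda_J\big(y_J-(t_\nu)_+\big)=0 .$$

If $\lambda_J>0$, then (3), (5) and Lemma 1(c) give $\mu(y_J-(t_\nu)_+)^2\le\varepsilon$. By convexity of $G$, we conclude that $|\varphi'(\xi_\nu)|\le|G'(t_\nu)|\le2\sqrt{\mu\varepsilon}$. □

**Remark 2** The condition $Y_1\in E^1$ is harmless when $\gamma<h^2$. Suppose that $Y_1\notin E^1$. For $y\ge h$ we have $\psi_J(y)-\mu D_t(y)\le-h^2$, so the first iterate satisfies $v_1\le G(t_1)-h^2$. The violation on $Y_1$ is at least $G(t_1)-v_1$, and on every other initial interval it is smaller. Hence $Y_1$ is added, undivided, after the first iteration. Theorem 3 then applies to the remaining iterations.

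## 5 Examples

We first record what other partitions achieve on $(\mathrm P_\varphi)$, for any $\varphi$ satisfying Assumption 1 and with the same parameter $\alpha_J=2$.

*Uniform partition.* If $E$ consists of $m$ equal subintervals of $Y$, then $\psi_J\le1/(4m^2)$. The point $(t^*,1/(4m^2))$ is feasible for $(\mathrm{NSIP}(E))$. A global solution of this one subproblem is therefore feasible for $(\mathrm P_\varphi)$ and has error at most $1/(4m^2)$.

*Graded partition.* Add the points $t^*$ and $t^*\pm2^{-i}t^*$, $0\le i\le k$, to the initial partition. This gives $N+2k+2$ subintervals. The two that meet at $t^*$ have length $\ell=2^{-k}h/4$. Every other subinterval $J$ has distance at least $|J|/2$ from $t^*$, so $Q_J(t^*)<0$ by (6). Hence $(t^*,\ell^2/(4R^2))$ is feasible for the subproblem, and its error is less than $4^{-k}$.

The two active points are symmetric about $t^*$, so this point is stationary with both multipliers equal to $1/2$. It satisfies (3) as soon as $\ell^2\le4\varepsilon$. Thus $N+O(\log(1/\varepsilon))$ subintervals are enough to pass the stopping test.

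In both examples below, $N$ and $\theta$ are fixed, Assumption 2 holds, and either rule may be used.

**Example 1** Let $\varphi(t)=\frac\sigma2(t-t^*)^2$ with $0<\sigma\le\sigma_0$. Near $x^*$, the semi-infinite constraint reduces to the single smooth constraint $\varphi(t)-z\le0$. Its gradient is nonzero, its multiplier is $1$, and the second order sufficient condition holds. From (15),

$$t^*-\xi_\nu=\frac h8(1-H\sigma)^\nu\ge\frac h{16}\qquad\text{for }\nu\le\frac1{2H\sigma}.$$

For small $\varepsilon$, choose $\sigma=64\sqrt{\mu\varepsilon}/h$. Then $|\varphi'(\xi_\nu)|\ge4\sqrt{\mu\varepsilon}$ for these $\nu$. By Theorem 3, the algorithm needs more than

$$\frac{h}{128H\sqrt\mu}\;\varepsilon^{-1/2}$$

iterations. Here $M=2\mu$ and $\bar\alpha=2$ do not depend on $\varepsilon$. So the order in Theorem 1 is sharp for both rules.

For small $\eta$, choose instead $\sigma=1024\eta/h^2$. Then Theorem 3 gives

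$$f(x^\nu)-f^*\ge\frac{\sigma h^2}{512}=2\eta\qquad\text{for all }\nu\le\frac{h^2}{2048H}\;\eta^{-1}.$$

The hypotheses of Theorem 2 hold with $B=1$ and with $\Lambda$ and $X$ independent of $\sigma$. So the order $1/\eta$ is sharp as well.

**Example 2** We now give one problem that serves for all tolerances. Let

$$\varphi(t)=\sigma_0h^2e^{-r},\qquad r=\frac{3h}{|t-t^*|},$$

with $\varphi(t^*)=0$. This function is $C^\infty$, and

$$|\varphi'|=\tfrac13\sigma_0h\,r^2e^{-r},\qquad \varphi''=\tfrac19\sigma_0\,r^3(r-2)e^{-r}.$$

Since $r\ge12/5$ on $T$ and $r^4e^{-r}<9$, Assumption 1 holds.

Put $r_k=3h/(t^*-\xi_k)$ and $\Psi_k=e^{r_k}/r_k^4$. The sequence $(r_k)$ increases from $r_0=24$, so $\Psi_k\ge1$. By (15) and $H\sigma_0\le1$,

$$r_{k+1}=r_k\Big(1-\frac{H\sigma_0}{9r_k\Psi_k}\Big)^{-1}\le r_k+\frac1{2\Psi_k},\qquad \Psi_{k+1}\le\Psi_k\,e^{1/(2\Psi_k)}\le\Psi_k+1 .$$

Hence $\Psi_\nu\le\Psi_0+\nu$ and $r_\nu=O(\log(\nu+1))$. So there is a constant $c>0$ such that, for all $\nu\ge1$,

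$$\varphi(\xi_\nu)=\frac{\sigma_0h^2}{\Psi_\nu r_\nu^4}\ge\frac{c}{\nu\log^4(\nu+1)},\qquad |\varphi'(\xi_\nu)|=\frac{\sigma_0h}{3\Psi_\nu r_\nu^2}\ge\frac c{\nu\log^2(\nu+1)} .$$

By Theorem 3, the algorithm needs $\Omega\big(\varepsilon^{-1/2}/\log^2(1/\varepsilon)\big)$ iterations to stop.

Every iteration before the last one adds or divides an interval; for Rule A this uses Lemma 3. The number $m=|E^\nu|$ of subintervals is therefore at least $\nu$, and

$$f(x^\nu)-f^*\ge\frac c{m\log^4(m+1)} .$$

Table 1 compares this bound with the two fixed partitions.

**Table 1** Proved bounds for Example 2, with globally solved subproblems

| Partition | Error with $m$ subintervals | Subintervals for error $\eta$ |
|---|---|---|
| Algorithm 1, Rule A or B | $\Omega\big(1/(m\log^4m)\big)$ | $\Omega\big(\eta^{-1}/\log^4(1/\eta)\big)$ |
| Uniform | $\le1/(4m^2)$ | $O(\eta^{-1/2})$ |
| Graded at $t^*$ | $O(2^{-m})$ | $O(\log(1/\eta))$ |

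## 6 Conclusion

For an interval as index set, the worst-case number of iterations of the relaxed cutting plane method with convexification has exact order $\varepsilon^{-1/2}$. With globally solved subproblems, the method can need almost the square of the number of subintervals that a uniform partition needs for the same accuracy. This happens although the feasible set is convex and the lower level problem is nondegenerate at the solution. No balanced choice of cut points in the active intervals removes the effect. By Theorem 2, convexity of $g$ in $x$ restores the order of the uniform partition.

Our lower bounds are asymptotic. The constants have not been optimized, and $H$ is about $3\cdot10^{15}$ for Rule A, so the bounds do not predict running times at the usual tolerances. They also do not cover solvers that return other stationary points of the subproblems, methods that refine inactive intervals, or methods that shrink the box $X$ in (1).
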